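# Lower bounds for computing the isotonic estimator from grouped data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Worst-case lower bounds are obtained for computing the maximum likelihood estimator of a non-increasing, piecewise linear density from counts in $m$ classes. For classes of equal width, an arithmetic circuit with comparisons that decides, for all counts, whether the estimate is flat on the first class must have depth of order at least $m$. The same question is P-hard when the counts are written in binary. Computing the estimate at zero to $b$ binary digits can require depth of order $\sqrt b$ when $m$ is of order $b$. The examples use counts that are at least exponentially large in $m$. In the other direction, an iteration with shallow steps is shown to halve its error bound at every step, for all data.

*Keywords:* Circuit depth; Counts; Distance sampling; Maximum likelihood estimation; P-hardness

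## 1. Introduction

The question studied here is whether the isotonic estimator for grouped data can be computed without iteration. Woodroofe and Zhang (1999) fit a non-increasing, continuous, piecewise linear density to counts in $m$ classes. Their application is distance sampling, where abundance is estimated by a multiple of $n\hat f(0)$ and a flat "shoulder" at the origin is of special interest (Buckland et al., 1993). They obtain the non-parametric maximum likelihood estimator (NPMLE) $\hat f$ as the limit of an EM algorithm, and they give a min–max formula for an approximation $\bar f$. The classical isotonic estimators have exact formulas of this kind (Robertson et al., 1988). One might therefore hope for a formula for $\hat f$, or for an algorithm that ends after a few steps.

Such hopes can be tested by means of circuit depth, the length of the longest chain of dependent operations. Both $\bar f$ and one EM step have depth $O(\log m)$. For classes of equal width, it is shown below that deciding whether $\hat f$ has a shoulder, for all counts, requires depth at least $\lfloor (m-3)/4\rfloor$ and formulas of exponential length. Approximating $\hat f(0)$ with relative error $8^{-m}$ requires depth at least $\sqrt{2m}-7$. Both bounds are unconditional, for arithmetic circuits with comparisons. Moreover, any Boolean circuit can be encoded in binary counts so that the presence of a shoulder reveals its output. The examples have very large counts, and they do not imply difficulty for typical surveys.

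Later work on grouped data has dealt with limit distributions (Zhang et al., 2001; Tang et al., 2012) and other shape restrictions (Danisman et al., 2026). No computational lower bound for this estimator appears to be known. Some neighbouring problems do retain the classical structure: total variation denoising has min–max formulas (Chatterjee and Ghoshal, 2026), and Lipschitz isotonic regression has a dynamic program with linearly many pieces (Agarwal et al., 2010). Linear programming is P-hard even with two variables per inequality (Lueker et al., 1990), but there the constraints encode the circuit. With equal widths, the constraints here are fixed and only the counts can be chosen.

Several ideas are borrowed. The doubling in Section 2 is in the tradition of Klee and Minty (1972), Zadeh (1973) and Mairal and Yu (2012). Bounding depth by algebraic degree follows Cucker (1992), and bounding it by the number of breakpoints follows Mulmuley (1999). Storing a circuit in the digits of one number is due to Helmbold and Mayr (1987) and Karloff and Ruzzo (1989). The final algorithm adapts the scaling method of Hochbaum and Shanthikumar (1990).

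Section 2 contains a characterization of the NPMLE and an example. The depth bounds are proved in Section 3, and P-hardness in Section 4. Section 5 presents an iteration with a geometric rate that does not depend on the data.

## 2. The NPMLE

### 2.1. The likelihood function

Let $0=x_0<\cdots<x_m$ be the class boundaries, $w_k=x_k-x_{k-1}$ the widths, $n_k>0$ the counts, and $n=n_1+\cdots+n_m$. A piecewise linear density is identified with its values $f_k=f(x_k)$. Let $\Omega$ be the cone $f_0\ge\cdots\ge f_m\ge0$. An NPMLE maximizes $\sum n_k\log(f_{k-1}+f_k)$ on $\Omega$, subject to $\sum w_k(f_{k-1}+f_k)=2$. Maximizing first along rays shows that $\hat f$ is an NPMLE if and only if $\hat g=n\hat f/2$ maximizes

$$\psi(g)=\sum_{k=1}^m (n_k\log s_k-w_ks_k),\qquad s_k=g_{k-1}+g_k,$$

on $\Omega$. The definition makes sense for positive real counts, and $\hat f$ is unchanged if all counts are multiplied by the same positive number.

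Class $k$ is called *flat* if $\hat f_{k-1}=\hat f_k$ and *sloping* otherwise. The estimate has a *shoulder* if the first class is flat. The uniqueness asserted by Woodroofe and Zhang (1999) can fail, for instance when $m=1$, so it is verified in each example below.

For $g\in\Omega$ with $g_{m-1}>0$, let

$$D_0=0,\qquad D_k=D_{k-1}+2(n_k/s_k-w_k).$$

**Lemma 1.** *Such a $g$ maximizes $\psi$ if and only if*

$$D_{k-1}+D_k\le0,\quad\text{with equality if } g_{k-1}>g_k, \tag{1}$$

*for $k=1,\dots,m$, and $D_m\le0$, with equality if $g_m>0$. In that case $|D_k|\le2x_k$ for all $k$. The maximizer is unique if some $D_k\ne0$, and in particular if $n_{m-1}/w_{m-1}<n_m/w_m$.*

**Proof.** In the coordinates $g_0-g_1,\dots,g_{m-1}-g_m,g_m$, the cone $\Omega$ is an orthant. The partial derivatives of the concave function $\psi$ are $(D_{k-1}+D_k)/2$ and $D_m$, which proves the first assertion. Next, $D_k\ge-2x_k$ by definition, so (1) gives $D_k\le-D_{k-1}\le2x_k$.

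By strict concavity, all maximizers have the same sums $s_k$, and hence the same $D_k$. If $k$ is the first index with $D_k\ne0$, then (1) forces $g_{k-1}=g_k=s_k/2$, and the sums determine the other coordinates. If all $D_k$ vanish, then $n_k/w_k=s_k$ is non-increasing in $k$. □

### 2.2. A recursion

Suppose that all $w_k=1$. Maximizers can then be built from left to right. Given the *state* $(g,D)=(g_{k-1},D_{k-1})$, with $g>0$, define $(g_k,D_k)$ by a flat move or a sloping move:

$$\mathrm F:\ \Big(g,\ D+\frac{n_k}{g}-2\Big),\qquad \mathrm S:\ \Big(\frac{n_k}{1-D}-g,\ -D\Big). \tag{2}$$

Both agree with the definition of $D_k$. If

$$n_k<2g(1-D), \tag{3}$$

then both satisfy (1), and S gives $g_k<g_{k-1}$. Thus one condition permits either move.

Suppose that a state with $g_{m-1}>0$ and $D_{m-1}<0$ has been reached. The construction is *closed* by setting

$$g_m=g_{m-1},\qquad n_m=g_{m-1}(2-D_{m-1}). \tag{4}$$

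Then $D_m=0$, and $g$ is the unique maximizer by Lemma 1.

Now let $m\ge3$, $N=8^m/2$, and

$$n_k=8^m-8^k,\qquad k=1,\dots,m-1. \tag{5}$$

Let $B_k$ be the set of states for which $|g-N|\le2\cdot8^k$ and $N|D|\le2\cdot8^k$.

**Lemma 2.** *For the counts (5) and $1\le k<m$, every state in $B_{k-1}$ satisfies (3). Both moves take it into $B_k$, and F gives $D_k<0$.*

**Proof.** Write $a=8^k\le N/4$ and $u=g-N$, so that $|u|,N|D|\le a/4$. Then
$$2g(1-D)\ge2N\{1-a/(4N)\}^2>2N-a=n_k.$$
Under F, the increment of $ND$ is $-N(a+2u)/g$, which lies in $[-8a/5,-8a/17]$. So $-2a<ND_k<0$. Under S, $|D_k|=|D|$ and
$$|g_k-N|=\Big|\frac{2ND-a}{1-D}-u\Big|\le\frac{8a}5+\frac a4<2a.\qquad\square$$

**Theorem 1.** *Let $m\ge3$, let all widths be one, and let $n_1,\dots,n_{m-1}$ be given by (5). For each of the $2^{m-2}$ ways $\sigma$ of labelling classes $1,\dots,m-2$ as flat or sloping, there is an interval $J_\sigma\subset(0,2\cdot8^m)$ such that the NPMLE is unique and has pattern $\sigma$ whenever $n_m\in J_\sigma$. Each $J_\sigma$ contains an integer for which $n\hat f(0)\le8^m-2$ and an integer for which $n\hat f(0)\ge8^m+2$.*

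**Proof.** Start from $(t,0)$, where $|t-N|\le2$. Make the moves prescribed by $\sigma$, make one more flat move, and close by (4). Lemma 2 justifies these steps. It also gives $N/2\le g_{m-1}\le3N/2$ and $-1/2\le D_{m-1}<0$, so that $0<n_m<4N$. The resulting count $n_m(t)$ is continuous in $t$. Let $J_\sigma$ be its range.

Write $(g,D)\prec(g',D')$ if $g<g'$ and $D\ge D'$. By (2), F preserves this order, S reverses it, and neither decreases $|g'-g|$ for an ordered pair. It follows from (4) that $|n_m(t)-n_m(t')|\ge|t-t'|$. Hence the images of $[N-2,N-1]$ and $[N+1,N+2]$ both contain integers. Finally, $n\hat f(0)=2t$. □

The intervals $J_\sigma$ are disjoint, by uniqueness. So the abundance estimate oscillates exponentially many times as observations are added to the most distant class. By contrast, the min–max formula shows that $n\bar f(0)$ is non-decreasing in $n_m$.

**Example.** For $m=4$, the first three counts are $4088$, $4032$ and $3584$. Table 1 shows the four patterns and the oscillation of $\hat g_0$.

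Table 1. The estimate as the last count increases (first row rounded)

| $n_4$ | $\hat g_0$ | $\hat g_1$ | $\hat g_2=\hat g_3=\hat g_4$ | Pattern |
|---|---|---|---|---|
| 4282 | 2048.0 | 2048.0 | 1968.4 | FS |
| 4368 | 2044 | 2044 | 1988 | FS |
| 4384 | 2048 | 2040 | 1992 | SS |
| 4480 | 2072 | 2016 | 2016 | SF |
| 4648 | 2044 | 2044 | 2044 | FF |
| 4680 | 2048 | 2048 | 2048 | FF |

## 3. Depth

An *arithmetic circuit* is a finite acyclic network whose inputs are the data and arbitrary real constants. Its gates are $+,-,\times,\div$, with $y/0=0$, and selectors, which take $(x,y,z)$ and return $y$ if $x>0$ and $z$ otherwise. Selectors provide maxima, minima and branching. The *depth* is the largest number of gates on a path. A *formula* is a circuit that is a tree. A circuit *decides* a property if its output is positive exactly when the property holds.

In this section all widths are one, $m\ge3$, and $\kappa=\lfloor(m-3)/4\rfloor$. Write $\nu=(n_1,\dots,n_{m-1})$, and let $\nu^*$ be the vector (5). The degree of a rational function of one variable is the number of its poles on the Riemann sphere, counted with multiplicity.

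**Lemma 3.** *There is a rational function $R$ with the following properties for all $\nu$ near $\nu^*$.*

(a) *Every neighbourhood of $(\nu,R(\nu))$ contains rational count vectors with a unique NPMLE, some having a shoulder and some not.*

(b) *For fixed $n_2,\dots,n_{m-1}$, the degree of $R$ in $n_1$ is at least $2^\kappa$.*

**Proof.** For $t$ near $n_1/2$, put $g_1=t$ and $g_0=\max(t,n_1-t)$. Then $D_1=\min(0,n_1/t-2)$, condition (1) holds for $k=1$, and the first class is flat exactly when $t\ge n_1/2$. Label classes $2,\dots,m$ by $\kappa$ repetitions of FFSS, followed by $i=m-1-4\kappa\ge2$ flat classes. Make these moves through class $m-1$, and close by (4).

At $\nu=\nu^*$ and $t=n_1/2$, the state $(g_1,D_1)=(N-4,0)$ belongs to $B_1$. By Lemma 2 and continuity, the construction is valid for all nearby $(\nu,t)$. The last count $n_m(\nu,t)$ is continuous, and it is rational at rational points. Thus (a) holds with the rational function $R(\nu)=n_m(\nu,n_1/2)$.

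For (b), let $(G_j,E_j)$ be the state after $j$ repetitions of FFSS, regarded as a function of a complex variable $n_1$. Then $G_0=n_1/2$, $E_0=0$, and (2) gives

$$E_{j+1}=E_j+\frac{\alpha_j}{G_j}-4,\qquad G_{j+1}=G_j-\frac{\beta_j}{1-E_{j+1}}+\frac{\gamma_j}{1+E_{j+1}}, \tag{6}$$

with positive constants $\alpha_j,\beta_j,\gamma_j$.

At every pole of $G_j$, the value of $E_j$ is finite, real, and at most one. This is clear for $j=0$. If it holds for $j$, then $E_{j+1}\le-3$ at the poles of $G_j$. The other two terms in $G_{j+1}$ have their poles where $E_{j+1}=1$ and where $E_{j+1}=-1$. So the assertion holds for $j+1$, and the three sets of poles are disjoint. This and the first equation in (6) give

$$\deg G_{j+1}=\deg G_j+2\deg E_{j+1},\qquad \deg G_j\le\deg E_j+\deg E_{j+1}.$$

Hence $\deg G_1=3$ and, for $j\ge1$,
$$\deg G_{j+1}=\deg G_{j-1}+2(\deg E_j+\deg E_{j+1})\ge2\deg G_j.$$
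So $\deg G_\kappa\ge2^\kappa$. Finally, $D_m=0$ shows that $R$ differs from $G_\kappa(2i-E_\kappa)$ by a constant. The second factor is finite and non-zero at the poles of $G_\kappa$, and therefore $\deg R\ge2^\kappa$. □

**Theorem 2.** *Consider $m\ge3$ classes of unit width, and positive integer counts for which the NPMLE is unique.*

(i) *An arithmetic circuit that decides, for all such counts, whether the NPMLE has a shoulder has depth at least $\kappa$. If it is a formula, it has at least $2^\kappa$ leaves.*

(ii) *An arithmetic circuit that computes $\hat f(0)$ with relative error at most $8^{-m}$, for all such counts not exceeding $2\cdot8^m$, has depth at least $\sqrt{2m}-7$.*

**Proof.** Let $d$ be the depth.

(i) Prescribe the outcome of every selector and which divisors are zero. Each gate then computes a formal quotient of polynomials of degree at most $2^d$. In a formula, these degrees are also bounded by the number of leaves. Let $\mathcal P$ be the finite set of non-zero polynomials arising from all prescriptions. Their signs at an input determine the actual outcomes, gate by gate, and hence the decision.

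Let $\Pi$ be the product of the leading homogeneous parts of the members of $\mathcal P$. Suppose that $\Pi(\nu,R(\nu))\ne0$ for some $\nu$ near $\nu^*$. In a ball on which $\Pi\ne0$, Lemma 3(a) gives rational count vectors $y,y'$ for which the correct decisions differ. For a suitable large integer $\ell$, the vectors $\ell y$ and $\ell y'$ are integral, and each member of $\mathcal P$ has the same sign at both. This is a contradiction, since scaling does not change the NPMLE.

Thus $\Pi(\nu,R(\nu))$ vanishes identically, and so does $Q(\nu,R(\nu))$ for one of the leading parts $Q$. Fix $n_2,\dots,n_{m-1}$ near their values in $\nu^*$ so that $Q$ remains a non-zero polynomial in $(n_1,n_m)$. Write $R$ in lowest terms. By the rational root theorem in $\mathbb R[n_1]$, its numerator and denominator divide, respectively, the lowest and highest non-zero coefficients of $Q$ as a polynomial in $n_m$. Hence $2^\kappa\le\deg R\le\deg Q$, which proves (i).

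(ii) Fix the counts (5) and let $n_m$ vary over $\mathbb R$. For a gate of depth at most $j$, the removal of finitely many points leaves at most
$$K_j=2^{j(j+5)/2}$$
open intervals, on each of which the gate is a continuous rational function of degree at most $2^j$. This is clear for $j=0$. For a gate of depth $j+1$, the operands together determine at most $3K_j$ intervals. On each of these, the divisor or tested operand either vanishes identically or has at most $2^j$ zeros. The induction is completed by $3K_j(2^j+1)\le K_{j+1}$.

Extend the circuit to return one if $n$ times its output exceeds $8^m$, and zero otherwise. The new depth is at most $d+4$. By Theorem 1 and the assumed accuracy, both values occur in every $J_\sigma$. So each of these disjoint intervals contains a removed point, and $K_{d+4}>2^{m-2}$. That is, $(d+4)(d+9)>2m-4$, which gives $d>\sqrt{2m}-7$. □

No restriction on the number of gates was used. An iterative method with an initial step and $q$ further steps, each of depth at most $\tau$, has depth at most $(q+1)\tau$. So a method whose steps have depth $O(\log m)$, as the EM steps do, needs at least of order $m/\log m$ steps if it is always to identify the flat classes.

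## 4. Hardness

Theorem 2 does not cover algorithms that work on the individual digits of the data. Those are treated next.

A *NOR circuit* is a list of $r$ gates, each having at most two earlier gates as inputs. A gate is true if none of its inputs is true, and the value of the circuit is that of gate $r$. Computing this value is P-complete under logarithmic-space reductions (Ladner, 1975; Greenlaw et al., 1995). Sums and products of polynomially many binary integers can be computed in logarithmic space (Hesse et al., 2002), and this suffices for the constructions below.

For $\theta\in\{1,3\}$, let $\Phi_\theta(x)=\max(x,-x/\theta)$. Call $z\mapsto\Phi_\theta(z-a)$ a *fold* with constant $a$. Non-negative constants $a_1,\dots,a_p$ define a chain

$$z_p=0,\qquad z_{j-1}=\Phi_\theta(z_j-a_j),\quad j=p,\dots,1. \tag{7}$$

Folds are 1-Lipschitz, and $0\le z_j\le\sum a_i$.

**Lemma 4.** *Let $\theta\in\{1,3\}$. From a NOR circuit with $r$ gates one can compute, in logarithmic space, a chain of $p\le6r+1$ folds with non-negative integer constants of $O(r)$ bits, such that $z_0=24p$ if the circuit is true and $z_0=0$ otherwise.*

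**Proof.** Adjoin a gate $r+1$ whose only input is gate $r$. Let $P_j=5^{r+1-j}$, and let $e_j$ be the sum of $P_i$ over the gates $i$ that have $j$ as an input. Start with $y=e_1+\cdots+e_r$. For $j=1,\dots,r$, perform the step

$$\text{replace } y \text{ by } y-c \text{ if } y\ge c, \tag{8}$$

first with $c=P_j+e_j$ and then with $c=P_j$.

Just before gate $j$ is treated, $y=\sum_{i\ge j}\mu_iP_i$, where $\mu_i\le2$ is the number of inputs of $i$ that have not yet been found false. To verify this inductively, note that $\mu_j$ is the number of true inputs of $j$, and that
$$e_j\le\sum_{i>j}\mu_iP_i\le P_j/2.$$
If $\mu_j=0$, then gate $j$ is true and nothing is subtracted. Otherwise gate $j$ is false, and the two steps subtract $\mu_jP_j+e_j$, as required. At the end, $y$ is one if gate $r$ is true and zero otherwise. The argument also shows that, at every step, either $y\ge c$ or $0\le y\le c/2$.

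A first fold with constant $\theta y$ takes zero to the initial value of $y$. If $\theta=1$, two folds with constant $c/2$ then perform (8).

If $\theta=3$, let $C=5^{r+2}$ and use three folds with constants $3c/4$, $C$ and $(4C-c)/12$. The first gives $z=y-3c/4$ when $y\ge c$, and $z=c/4-y/3$ when $y\le c/2$. The other two take $z$ to $\Phi_3((c/4-z)/3)$, which is $(y-c)/9$ or $y/9$, respectively. So they perform (8) and divide by nine. Since $\Phi_3$ is positively homogeneous, it suffices to multiply the constants of the $i$th step by $9^{1-i}$.

Finally, multiply all constants by $24p$ if $\theta=1$, and by $24p\cdot9^{2r}$ if $\theta=3$. □

The next lemma shows that two classes of unit width can perform a fold. The counts decrease rapidly from pair to pair, so that each pair has little influence on the pair to its right.

**Lemma 5.** *Consider a chain (7) with $\theta=3$ and non-negative integer constants. Let $A=p+1+\sum a_j$ and $L_j=(1000A^2)^{p+1-j}$. Take $m=2p+2$ classes of unit width, with counts*

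$$n_{2j-1}=2L_j,\quad n_{2j}=L_j+L_{j+1}+a_j\quad(1\le j\le p),\qquad n_{m-1}=1,\quad n_m=3.$$

*The NPMLE is unique. It has a shoulder if $z_1-a_1\le-(p+1)$, and none if $z_1-a_1\ge p+1$.*

**Proof.** Uniqueness follows from Lemma 1. The maximizer will be constructed as a fixed point.

Fix $j$, and write $L=L_j$ and $L'=L_{j+1}$. Let $|\zeta|\le A$ and $|\xi|\le1/(100L)$. Here $t=L'+\zeta$ is a trial value of $g_{2j}$, and $\xi$ is a trial value of $D_{2j-2}$. Put $x=\zeta-a_j$ and $c=L/(1-\xi)$, so that $|x|\le2A$ and $|c-L|\le0.02$. For $u=L+y$ with $|y|\le3A$, define

$$v=\max(u,2c-u),\qquad \Delta(y)=\min\{-\xi,\ \xi+2L/u-2\}.$$

If $g_{2j-2}=v$, $g_{2j-1}=u$ and $D_{2j-2}=\xi$, then $D_{2j-1}=\Delta(y)$ and (1) holds for class $2j-1$. This is seen by separating the cases $u\ge c$ and $u<c$. Also $u>t$, and (1) holds for class $2j$ exactly when $H(y)=0$, where

$$H(y)=1-\frac{n_{2j}}{u+t}-\Delta(y)=\frac{y+x}{u+t}+\max\Big\{\xi,\ \frac{2y}u-\xi\Big\}.$$

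The first expression shows that $H$ is strictly increasing. Since $u,u+t\ge L/2$, $|y+x|\le5A$ and $|y+t|\le5AL'$,

$$|LH(y)-(y+x+2y_+)|\le\frac{50A^2L'+36A^2}{L}+0.01<0.1.$$

The function $y+x+2y_+$ has slope at least one. It vanishes at $y^*=\min(-x,-x/3)$, and $|y^*|=\Phi_3(x)\le2A$. So $H$ has a unique zero $y$, which is continuous in $(\xi,\zeta)$ and satisfies $|y-y^*|\le0.1$. At this zero, set $\zeta'=v-L$ and $\xi'=-\Delta(y)$. Since $v=c+|u-c|$,

$$|\zeta'-\Phi_3(\zeta-a_j)|\le1,\qquad |\xi'|=\frac{|y+x|}{u+t}\le\frac{10A}L\le\frac1{100L'}. \tag{9}$$

Now let $\xi_0=0$, and consider the box
$$|\zeta_j-z_j|\le p+1-j,\qquad |\xi_j|\le\frac1{100L_{j+1}},\qquad j=1,\dots,p.$$
On this box $|\zeta_j|\le A$. Apply the preceding construction to each $(\xi_{j-1},\zeta_j)$. Take $\xi'$ as the new $\xi_j$ and, for $j\ge2$, take $\zeta'$ as the new $\zeta_{j-1}$. Take $\xi_p/(4-\xi_p)$ as the new $\zeta_p$. By (9), this is a continuous map of the box into itself, so it has a fixed point by Brouwer's theorem.

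At the fixed point, let $(g_{2j-2},g_{2j-1},g_{2j})$ be the triple $(v,u,t)$ of the $j$th pair. These definitions are consistent. Let $g_m=g_{m-1}=g_{2p}=4/(4-\xi_p)$. Then $g\in\Omega$. By induction, $D_{2j}=\xi_j$ and (1) holds for $k\le2p$. Further, $D_{m-1}=3\xi_p/4-1$ and $D_m=0$, so the remaining conditions of Lemma 1 hold. Thus $g=\hat g$.

There is a shoulder exactly when $y\ge c-L$ in the first pair. If $z_1-a_1\le-(p+1)$, then $x\le-1$ and $y\ge1/3-0.1>0.02$. If $z_1-a_1\ge p+1$, then $x\ge1$ and $y\le-0.9$. □

**Theorem 3.** (i) *For classes of unit width and positive integer counts written in binary, with $n_{m-1}<n_m$, deciding whether the NPMLE has a shoulder is P-hard under logarithmic-space reductions.*

(ii) *If unequal integer widths are allowed, a NOR circuit with $r$ gates can be converted in logarithmic space into data with $O(r)$ classes and a unique NPMLE, such that any approximation to $\hat f(0)$ with relative error at most $2^{-Cr}$ determines the value of the circuit by one comparison. Here $C$ is an absolute constant.*

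**Proof.** (i) Apply Lemma 4 with $\theta=3$ to the negation of the given circuit, and append a last fold with constant $12p$. By Lemma 5, applied to these $p+1$ folds, there is a shoulder exactly when the given circuit is true. The counts have $O(r^2)$ bits.

(ii) Take the chain of Lemma 4 with $\theta=1$. Let $m=p+2$, $h_{p+1}=2$, $h_{p+2}=3$, and $h_k=h_{k+1}+2a_k$ for $k\le p$. With $M=\max h_k$, set
$$w_k=(8M)^k,\qquad n_k=h_kw_k.$$
By Lemma 1, the maximizer $g$ is unique and $|D_{k-1}|\le2x_{k-1}\le w_k/(2M)$. Condition (1) gives

$$g_{k-1}=\max\Big\{g_k,\ \frac{n_k}{w_k-D_{k-1}}-g_k\Big\}, \tag{10}$$

and the fraction differs from $h_k$ by at most one.

If $g_m>0$, then $D_m=0$, so that $s_m=n_m/(w_m-D_{m-1}/2)\le4$. Hence $g_m\le2$ in every case, and (10) gives $g_p\le4$. Let $\zeta_k=g_k-h_{k+1}/2$. Then $|\zeta_p|\le3$, and (10) shows that $\zeta_{k-1}$ differs from $|\zeta_k-a_k|$ by at most one for $k\le p$. So $|\zeta_0-z_0|\le p+3\le4p$.

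The value of the circuit is therefore found by comparing $h_1/2+12p$ with any number within one of $g_0=n\hat f(0)/2$. Since $g_0\le2^{O(r)}$, the assertion follows. □

By (i), unless P = NC, the shoulder cannot be decided by uniform Boolean circuits of polynomial size and polylogarithmic depth.

## 5. Convergence

This section shows what an iteration with shallow steps can achieve. Let the counts be positive integers, write $\|\cdot\|$ for the maximum norm, and set

$$U=\max_k\frac{n_1+\cdots+n_k}{x_k},\qquad \rho_q=2^{-q}U,\qquad \delta_q=\frac{\rho_q}{4(m+1)},\qquad \eta_q=\frac{4^{-q-5}}{(m+1)^2}.$$

Start with $g^0=0$. Given $g^q$, let $C_q=\{g\in\Omega:\|g-g^q\|\le\rho_q\}$. Choose $g^{q+1}$ to maximize $\psi$ on the finite set $C_q\cap\delta_q\mathbb Z^{m+1}$, with an error of at most $\eta_q$ in the value.

**Lemma 6.** *Every maximizer $g$ of $\psi$ satisfies $U/4\le g_0\le U$.*

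**Proof.** Since $s_j\le2g_0$ and $D_k\le2x_k$,
$$\frac{n_1+\cdots+n_k}{2g_0}\le\sum_{j\le k}\frac{n_j}{s_j}\le2x_k.$$
This gives the lower bound. Let $k$ be the first sloping class, or $k=m$ if there is none. By Lemma 1, $D_i\ge0$ for some $1\le i\le k$. Since $s_j\ge g_0$ for $j\le k$, it follows that $x_i\le(n_1+\cdots+n_i)/g_0$. □

**Theorem 4.** *For all widths, all positive integer counts, and every $q$, there is an NPMLE $\hat f$ such that*
$$\|2g^q/n-\hat f\|\le2^{2-q}\hat f(0).$$
*If the counts and widths are integers of at most $\ell$ bits, then step $q$ can be performed by an arithmetic circuit, or by a Boolean circuit, of size polynomial and depth polylogarithmic in $m+\ell+q$.*

**Proof.** By Lemma 6, the first assertion follows if every $C_q$ contains a maximizer of $\psi$, and this holds for $q=0$. Suppose that it holds for $q$, and write $h=g^{q+1}$ and $\delta=\delta_q$. Rounding a maximizer up to the lattice gives a point of $C_q$ at which $\psi$ is finite. So $\psi(h)$ is finite.

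Let $\hat g$ be a maximizer in $C_q$ nearest to $h$ in the $\ell_1$ norm, and let $v=\hat g-h$. Suppose that $\|v\|>\rho_{q+1}=2(m+1)\delta$. When $0,|v_0|,\dots,|v_m|$ are put in order, some gap $(\tau,\tau')$ has length greater than $2\delta$. Let

$$\chi(x)=\operatorname{sgn}(x)\min\{\delta,(|x|-\tau)_+/2\},\qquad e_k=\chi(v_k).$$

Then $e\ne0$ and each $e_k\in\{0,\pm\delta\}$. The function $\chi$ is odd, non-decreasing and $\frac12$-Lipschitz. Hence $e_k$ lies between $0$ and $v_k/2$, and $e_{k-1}\pm e_k$ lies between $0$ and $(v_{k-1}\pm v_k)/2$. In particular, $h+e$ and $\hat g-e$ belong to $C_q$.

If $e_{k-1}+e_k=0$ for all $k$, then $\hat g-e$ is a nearer maximizer, which is impossible. So some $|e_{k-1}+e_k|\ge\delta$. On $C_q$ every $s_k$ is at most $4U$, so each term of $\psi$ has second derivative in $s_k$ at most $-1/(16U^2)$. Therefore

$$\psi(h+e)+\psi(\hat g-e)-\psi(h)-\psi(\hat g)\ge\frac1{16U^2}\sum_k(e_{k-1}+e_k)^2\ge\frac{\delta^2}{16U^2}>\eta_q.$$

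It follows that $\psi(h+e)>\psi(h)+\eta_q$, contrary to the choice of $h$. Thus $\hat g\in C_{q+1}$.

For the second assertion, each coordinate has at most $8m+9$ candidate values, and each term and order constraint involves two adjacent coordinates. A step is therefore a longest path problem in a graph with $m+1$ layers. It is solved by multiplying $m$ matrices in the $(\max,+)$ algebra along a balanced tree, retaining a best path with each entry. This takes $O(\log^2(m+1))$ layers of additions and selections.

The matrix entries are needed only to within $\eta_q/(2m)$. After the constants $n_k\log\delta_q$ are dropped, they involve logarithms of positive integers not exceeding $2^{q+4}(m+1)$. Each logarithm is found by comparing its argument with the powers of two in parallel, and then summing $O(\ell+q+\log m)$ terms of a power series along a balanced tree. All numbers may be taken to have polynomially many bits, so the Boolean bound follows too. □

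Thus, among iterations whose steps are arithmetic circuits of polylogarithmic depth, the relative error bound $2^{2-q}$ is attainable uniformly over the data. The bound $\exp(-q^{2+\varepsilon})$ is not attainable for any $\varepsilon>0$. If it were, $O(m^{1/(2+\varepsilon)})$ steps would give error $8^{-m}$, contradicting Theorem 2(ii). In particular, no such iteration converges quadratically with constants independent of $m$ and the counts.

The gap between these two bounds is not closed unconditionally here. Theorem 3(ii) gives evidence that the geometric rate is essentially the right one. Suppose that, for some $0<\varepsilon<1$ and arbitrary integer widths, $b$ digits of $\hat f(0)$ could be computed by uniform Boolean circuits of polynomial size and depth $b^{1-\varepsilon}$, up to logarithmic factors. Then every Boolean circuit with $r$ gates could be evaluated in polynomial size and depth $r^{1-\varepsilon}$, up to logarithmic factors.
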